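# What the floating body measures in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance matrix of the floating body, or Tukey depth region, has been proposed as a measure of dispersion. We determine what it measures for log-concave distributions in $\mathbb R^n$, when the level is fixed and $n$ is large. For a symmetric distribution, the floating body coincides with a dilate of the covariance ellipsoid up to an $O(n^{-1/2})$ fraction of its volume, and this rate is optimal. Its covariance matrix is asymptotically a universal multiple of that of the distribution. Without symmetry there is a critical level. Above it the covariance statement still holds, and we find the volume of the floating body up to a factor $1+o(1)$, in terms of Mardia's skewness and kurtosis. Below it both conclusions can fail.

## 1 Introduction

On the line, the interquartile range of a log-concave distribution determines its standard deviation only up to a constant factor, because the ratio of the two depends on the shape of the density. In $\mathbb R^n$ the interquartile interval is replaced by the floating body [BL88, SW90], which is a level set of Tukey depth (see [NSW18]).

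**Definition 1.** *For a random variable $Y$ let $Q_q(Y)=\inf\{t:P(Y\le t)\ge q\}$. For a random vector $X\in\mathbb R^n$, the floating body at level $q$ is*
$$\Phi_qX=\{x:\langle x,\theta\rangle\le Q_q(\langle X,\theta\rangle)\text{ for all }\theta\in\mathbb S^{n-1}\}.$$

Anderson and Rademacher [AR19] give efficient access to $\Phi_qX$ for symmetric log-concave $X$, using the convexity theorem of Meyer and Reisner [MR91]. As a measure of dispersion they suggest $\operatorname{Cov}(\Phi_qX)$, the covariance matrix of a uniform point of the body. We ask how this matrix, and the volume of the body, are related to $\Sigma=\operatorname{Cov}(X)$. One might expect the dependence on shape seen on the line to persist in the matrix and to be raised to the power $n$ in the volume. We show that it disappears from the matrix and contributes a bounded, explicit factor to the volume.

**Earlier work.** At a fixed level $q>1-1/e$, or $q>1/2$ under symmetry, the floating body lies between two constant multiples of the covariance ellipsoid; see Milman and Pajor [MP89], Fresen [Fre11], Paouris and Werner [PW12], and [AR19, Lemma 13]. Product measures show that these constants cannot in general approach each other. The inclusions determine the volume up to a factor $C^n$.

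The central limit theorem for convex sets [ABP03, Kla07] says that most directional quantiles are nearly Gaussian. Klartag and Sodin [KS11] obtained an average error $O(1/n)$ for product measures. For symmetric log-concave measures, Bobkov, Chistyakov and Götze [BCG20] obtained $O((\log n)/n)$ assuming the Kannan–Lovász–Simonovits conjecture, which is now a theorem [BKL26].

These results do not answer our question, for three reasons. The volume depends on the radial function to precision $o(1/n)$. The radial function at a single point involves the quantiles in all directions. Finally, exponentially rare directions could carry most of the volume.

**Our contributions.** Let $z$ be the $q$-quantile of the standard Gaussian and let $\mathcal E=\Sigma^{1/2}B_2^n$. We identify a level $q_*$, numerically about $0.664$, with the following property. If $X$ is log-concave, and either $q>q_*$, or $X$ is symmetric and $q>1/2$, then (Theorem 16)
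$$\operatorname{Cov}(\Phi_qX)=(1+o(1))\frac{z^2}{n}\Sigma,\qquad
\log\frac{\operatorname{vol}\Phi_qX}{\operatorname{vol}(z\mathcal E)}=\frac{z^2-3}{8}\gamma_4-\frac{(z^2-1)^2}{6z^2}\gamma_3+o(1).$$
The first relation is between quadratic forms. The bounded numbers $\gamma_3,\gamma_4$ are Mardia's skewness and excess kurtosis [Mar70], divided by $n$. For every $q\in(1/2,q_*)$ there are log-concave counterexamples to both relations (Theorem 17).

For symmetric $X$ we prove more (Theorem 18): the uniform distribution on $\Phi_qX$ is within $O(n^{-1/2})$, in total variation, of the uniform distribution on a dilate of $\mathcal E$. This is a central limit theorem for the whole $n$-dimensional body, with no projection. The cube shows that the rate is optimal.

One step of the proof uses compactness, so our constants are not explicit and Theorem 16 has no rate. We do not decide the case $q=q_*$.

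## 2 Preliminaries

We write $G$ for a standard Gaussian variable, $\varphi$ for its density, $\Psi(t)=P(G>t)$, and $g$ for a standard Gaussian vector. The level $q\in(1/2,1)$ is fixed and $z=Q_q(G)$. Constants $c,C>0$ depend only on $q$ and on any indicated subscripts. We take $n$ large in terms of $q$, and all error terms are uniform in $X$.

The uniform probability on $\mathbb S^{n-1}$ is $\sigma$, the norm of $L^p(\sigma)$ is $\|\cdot\|_p$, and $\hat x=x/|x|$. For tensors, $|\cdot|$ is the Hilbert–Schmidt norm. If $S$ is a symmetric tensor, $S(e)$ and $S(B)$ are its contractions with a vector and a matrix, and $S^\circ$ is its traceless part.

The floating body is affine equivariant, so in proofs $X$ is isotropic. We put $K=\Phi_qX$ and $Q(x)=Q_q(\langle X,x\rangle)$, and denote the radial function of $K$ by $\rho$. The cumulant tensors are $\kappa_m=\nabla^m\Lambda(0)$, where $\Lambda(u)=\log\mathbb Ee^{\langle u,X\rangle}$. Set
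$$\gamma_3=\frac{|\kappa_3|^2}{n},\qquad \gamma_4=\frac{\mathbb E|X|^4-n(n+2)}{n}.$$
For general $X$ these are computed in isotropic position.

**Log-concave distributions.** The main external input is the following theorem of Bizeul, Klartag and Lehec, whose proof builds on a criterion of Song and Zhang. See also [BK26].

**Theorem 2** ([BKL26])**.** *If $X$ is isotropic and log-concave, then $\operatorname{Var}f(X)\le C\,\mathbb E|\nabla f(X)|^2$ for all locally Lipschitz, square-integrable $f$, with $C$ universal.*

A standard consequence is
$$P\big(\big||X|-\sqrt n\big|\ge t\big)\le Ce^{-ct}.\tag{1}$$

**Theorem 3** ([Bal88]; see [BGVV14, Section 2.5])**.** *If $f$ is a log-concave density with $f(0)>0$, then $x\mapsto(\int_0^\infty yf(yx)\,dy)^{-1/2}$ is convex.*

In a fixed dimension, the isotropic log-concave laws form a weakly compact set, and their densities are bounded by $Ce^{-c|x|}$. If log-concave laws converge weakly to a nondegenerate limit, then their moments converge, and their densities converge uniformly on closed sets of continuity points of the limit [SHD11]. If $X$ is symmetric or $q>1-1/e$, then by [AR19, Lemma 13] and [Fre11, Lemma 2],
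$$c|x|\le Q(x)\le C|x|.\tag{2}$$

**Spherical harmonics.** We use the Funk–Hecke formula and the following facts [Gro96]. Let $d_\ell$ be the dimension of the space of harmonics of degree $\ell$, and $P_\ell$ the Gegenbauer polynomial with $P_\ell(1)=1$. The functions $\sqrt{d_\ell}P_\ell(\theta_1)$ are orthonormal. If $\omega$ is a coordinate of a uniform point of $\mathbb S^{n-2}$, then
$$P_\ell(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\omega\big)^\ell.\tag{3}$$
The harmonics of degree $\ell$ are $H_J(x)=\langle J,x^{\otimes\ell}\rangle$ with $J$ symmetric and traceless, and
$$\int H_JH_{J'}\,d\sigma=\frac{\ell!\,\langle J,J'\rangle}{N_\ell},\qquad N_\ell=n(n+2)\cdots(n+2\ell-2).\tag{4}$$
For harmonics and for Gaussian polynomials of fixed degree, the $L^8$ and $L^2$ norms are equivalent, uniformly in $n$.

**Normal approximation.** We use Chatterjee's second order Poincaré inequality.

**Theorem 4** ([Cha09, Theorem 2.2])**.** *For a nonconstant polynomial $V$, the total variation distance between $V(g)$ and the Gaussian with the same mean and variance is at most*
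$$2\sqrt5\,(\mathbb E|\nabla V|^4)^{1/4}(\mathbb E\|\nabla^2V\|_{\rm op}^4)^{1/4}/\operatorname{Var}V(g).$$

## 3 The role of symmetry and the critical level

In a typical direction $\theta$, the value $\rho(\theta)$ will be governed by the quantiles of $G+Y$, where $Y$ is an independent centered log-concave variable. We need to know when adding $Y$ raises the quantile.

For such a $Y$, assumed nondegenerate, let
$$W_Y(y)=\mathbb E(Y-y)_+-(-y)_+=\min\{\mathbb E(Y-y)_+,\ \mathbb E(y-Y)_+\}.$$
Both terms in the minimum are log-concave by Prékopa's theorem, so $W_Y$ is log-concave. Taylor's formula gives
$$\Delta_Y(t):=P(G+Y>t)-\Psi(t)=\int(t-y)\varphi(t-y)W_Y(y)\,dy=-(W_Y*\varphi)'(t).\tag{5}$$
The function $W_Y*\varphi$ is positive, integrable, log-concave and real analytic. It therefore has a unique critical point $t(Y)$, and $\Delta_Y$ is negative before this point and positive after it. Thus
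$$Q_q(G+Y)-z\ \text{ has the sign of }\ z-t(Y).\tag{6}$$
If $Y$ is symmetric, then $t(Y)=0$.

**Definition 5.** *Let $Y_0+1$ be a standard exponential variable. Put $z_*=\sup_{s>0}t(sY_0)$ and $q_*=P(G\le z_*)$.*

Explicitly, $t(sY_0)$ is the unique root of
$$\Psi(t)=\Psi(t+s)+e^{-1-t/s+1/(2s^2)}\Psi(1/s-t-s).$$
Numerical evaluation gives $q_*\approx0.664$, attained near $s=2.1$. The proofs do not use this value.

**Lemma 6.** *We have $1-1/e\le q_*\le P(G\le1)$. Every centered nondegenerate log-concave $Y$ satisfies $t(Y)\le z_*$.*

*Proof.* As $s\to\infty$, $\Delta_{sY_0}(t)\to1/e-\Psi(t)$. This gives the lower bound on $q_*$.

The function $L_s(y)=\mathbb E(sY_0-y)_+$ equals $-y$ for $y\le-s$ and $se^{-1-y/s}$ for $y\ge-s$. Hence
$$\Delta_{sY_0}(1)=\int_0^\infty e^{-1-y/s}\varphi(1-y)\,dy-\int_{-s}^0(1-e^{-1-y/s})\varphi(1-y)\,dy.$$
For $s\le1$, the first integral is at least $\varphi(1)(s/e)e^{s-s^2}$ by Jensen's inequality, and the second is at most $\varphi(1)s/e$. For $s\ge1$, the first is at least $e^{-3/2}/2>0.111$, and the second is at most $(1-1/e)\Psi(1)<0.101$. So $z_*\le1$.

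Now let $t>z_*$ and $L(y)=\mathbb E(Y-y)_+$. If $L(t)=0$, then (5) gives $\Delta_Y(t)>0$. Otherwise choose $s$ with $L_s(t)=L(t)$. Jensen's inequality gives $L\ge L_s$ on $(-\infty,-s]$. On $[-s,\infty)$ the function $\log(L/L_s)$ is concave, nonnegative at $-s$ and zero at $t$. Therefore $(t-y)(L(y)-L_s(y))\ge0$ for all $y$, and (5) gives $\Delta_Y(t)\ge\Delta_{sY_0}(t)>0$. □

**Definition 7.** *A log-concave vector $X$ with invertible covariance is* admissible *at level $q\in(1/2,1)$ if it is centrally symmetric or $q>q_*$.*

In Sections 4–6, $X$ is isotropic and admissible. In particular (2) holds.

## 4 Marginals along a typical direction

We show that for most $\theta$ the variable $\langle X,\theta\rangle$ is nearly Gaussian and nearly independent of *every* orthogonal one-dimensional marginal. Related statements about conditional moments go back to Hall and Li [HL93]. The first bound below and inequality (7) appear in [BKL26]; we include their short derivation from Theorem 2.

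**Lemma 8.** *For $m\ge3$, all vectors $e$ and all matrices $B$, we have $|\kappa_m(e)|\le C_m|e|$ and $|\kappa_m(B)|\le C_m|B|$.*

*Proof.* For a symmetric $k$-tensor $J$, let $p_J(x)=\langle J,\nabla_u^ke^{\langle u,x\rangle-\Lambda(u)}|_{u=0}\rangle$. If $k\ge1$, then $\mathbb Ep_J(X)=0$ and $\partial_ip_J=kp_{J(e_i)}$. Theorem 2 and induction give $\mathbb Ep_J(X)^2\le C_k|J|^2$. By Cauchy–Schwarz, the function $M_f(u)=\mathbb Ef(X)e^{\langle u,X\rangle-\Lambda(u)}$ satisfies
$$|\nabla^kM_f(0)|^2\le C_k\operatorname{Var}f(X)\qquad(k\ge1).\tag{7}$$
For $f(x)=\langle e,x\rangle$ we have $M_f=\partial_e\Lambda$, which gives the first bound.

For the second we may take $B$ symmetric. If $f(x)=\langle Bx,x\rangle$, then $\operatorname{Var}f(X)\le C|B|^2$ and $M_f=\langle B,\nabla^2\Lambda\rangle+\langle B\nabla\Lambda,\nabla\Lambda\rangle$. The $k$-th derivative of the first term at $0$ is $\kappa_{k+2}(B)$. Up to permutations of indices, that of the second is a sum of $2^k$ tensors of the form $\sum_{a,b}B_{ab}\,\kappa_{i+1}(e_a)\otimes\kappa_{k-i+1}(e_b)$. Each is the image of $B$ under a tensor product of two bounded operators, so it has norm at most $C_k|B|$. □

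In particular $|\kappa_m|^2\le C_mn$, so $\gamma_3$ is bounded. By Theorem 2, so is $\gamma_4$. The next lemma is the fourth moment case of the noncommutative Khintchine argument.

**Lemma 9.** *Let $S$ be a symmetric tensor of order $m\ge3$ with $|S(e)|\le L|e|$ and $|S(B)|\le L|B|$ for all $e,B$. View $S(g)$ as an $n\times n^{m-2}$ matrix. Then $\mathbb E\|S(g)\|_{\rm op}^4\le3L^4n$.*

*Proof.* With $A_i=S(e_i)$, Wick's formula gives
$$\mathbb E\|S(g)\|_{\rm op}^4\le\mathbb E|S(g)S(g)^T|^2\le\Big|\sum_iA_iA_i^T\Big|^2+2\sum_{i,j}|A_iA_j^T|^2.$$
Here $\sum_iA_iA_i^T$ is the Gram matrix of the map $e\mapsto S(e)$, and the $A_iA_j^T$ are the blocks of the Gram matrix of $B\mapsto S(B)$. Both Gram matrices have operator norm at most $L^2$ and trace $|S|^2\le L^2n$. □

For $m=3$ the two hypotheses are equivalent, since the two maps are adjoint.

**Definition 10.** *Let $\Omega_k=\{\theta\in\mathbb S^{n-1}:\|\kappa_m(\theta)\|_{\rm op}\le1/k\text{ for }3\le m\le k\}$.*

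Lemmas 8 and 9 give $\int\|\kappa_m(\theta)\|_{\rm op}^4\,d\sigma\le C_m/n$, so
$$\sigma(\Omega_k^c)\le C_k/n.\tag{8}$$

## 5 Tail probabilities on the sphere

Let $r$ be the $q$-quantile of $\langle X,\theta\rangle$ when $\theta\sim\sigma$ is also random and independent of $X$. For fixed $\theta$ define
$$\xi(\theta)=\frac{P(\langle X,\theta\rangle>r)-(1-q)}{\varphi(z)},$$
so that $\int\xi\,d\sigma=0$. The two lemmas of this section are a Cornish–Fisher expansion in $L^2(\sigma)$.

**Lemma 11.** $r=z+(z^3-3z)\gamma_4/(8n)+O(n^{-3/2})$.

*Proof.* On bounded intervals the density of $\sqrt n\theta_1$ is $\varphi(t)\big(1-(t^4-6t^2+3)/(4n)\big)+O(n^{-2})$. With $h(t)=(t^3-3t)\varphi(t)$, integration from $0$ gives
$$P(\sqrt n\theta_1>t)=\Psi(t)-h(t)/(4n)+O(n^{-2}).$$
Put $D=|X|^2/n-1$. Then $\mathbb ED=0$ and $\mathbb ED^2=(\gamma_4+2)/n$. By (1), $\mathbb E|D|^3\le Cn^{-3/2}$ and $P(|D|>1/2)\le Ce^{-c\sqrt n}$. For $|D|\le1/2$,
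$$\Psi(t/\sqrt{1+D})=\Psi(t)+Dt\varphi(t)/2+D^2h(t)/8+O(|D|^3).$$
Hence $P(|X|\theta_1>t)=\Psi(t)+\gamma_4h(t)/(8n)+O(n^{-3/2})$ on bounded intervals. Inverting near $z$ gives the claim. □

Let $\xi_\ell=H_{S_\ell}$ be the component of $\xi$ of degree $\ell$.

**Lemma 12.**

1. *For every $L\ge1$, $\sum_{\ell\ge L}\|\xi_\ell\|_2^2\le C_Ln^{-L/2}$.*
2. *$|S_1|,|S_2|\le Cn^{-1/2}$.*
3. *For $\ell=3,4$ we have $|S_\ell-c_\ell\kappa_\ell^\circ|\le C$, where $c_3=(z^2-1)/6+o(1)$ and $c_4=(z^3-3z)/24+o(1)$.*

*Proof.* Let $\mu_\ell(R)=\int\mathbf 1\{R\theta_1>r\}P_\ell(\theta_1)\,d\sigma$. Bessel's inequality gives $\sum_\ell d_\ell\mu_\ell(R)^2\le1$. Let $X'$ be an independent copy of $X$ and $u=\langle\hat X,\hat X'\rangle$. By Funk–Hecke, for $\ell\ge1$,
$$\varphi(z)^2\|\xi_\ell\|_2^2=\mathbb E\big[d_\ell\,\mu_\ell(|X|)\mu_\ell(|X'|)P_\ell(u)\big].$$
For $\ell\ge L$, (3) gives $|P_\ell(u)|\le\mathbb E_\omega(u^2+\omega^2)^{L/2}$, since the complex number in (3) has modulus at most $1$. By Cauchy–Schwarz in $\ell$, the sum in part 1 is at most $C\,\mathbb E(u^2+\omega^2)^{L/2}$. When $|X|\ge\sqrt n/2$ we have $|u|\le2|\langle X,\hat X'\rangle|/\sqrt n$, and the marginals of $X$ have bounded moments. Together with (1), this proves part 1.

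Now let $1\le\ell\le4$, and let $J$ be symmetric and traceless with $|J|=1$. Funk–Hecke and (4) give
$$\langle S_\ell,J\rangle=\mathbb E\,\beta_\ell(|X|)H_J(X),\qquad\beta_\ell(R)=\frac{N_\ell\,\mu_\ell(R)}{\ell!\,\varphi(z)R^\ell}.$$
By (3), $n^{\ell/2}P_\ell(t/\sqrt n)$ is bounded by $C(1+|t|)^\ell$ and converges to the Hermite polynomial $\mathrm{He}_\ell(t)$. Its integral over $t>r\sqrt n/R$ against the density of $\sqrt n\theta_1$ is $n^{\ell/2}\mu_\ell(R)$. It follows that
$$c_\ell:=\beta_\ell(\sqrt n)=\mathrm{He}_{\ell-1}(z)/\ell!+o(1),\qquad|\beta_\ell'(R)|\le Cn^{-1/2}\quad(R\ge\sqrt n/2).$$
Also $|\beta_\ell(|x|)H_J(x)|\le Cn^\ell$ for all $x\neq0$. By (1) and Cauchy–Schwarz,
$$|\langle S_\ell,J\rangle-c_\ell\,\mathbb EH_J(X)|\le Cn^{-1/2}\big(\mathbb EH_J(X)^2\big)^{1/2}+Ce^{-c\sqrt n}.\tag{9}$$

Since $J$ is traceless, $\mathbb EH_J(X)$ is $0$ for $\ell=1,2$ and is $\langle\kappa_\ell^\circ,J\rangle=O(\sqrt n)$ for $\ell=3,4$. Theorem 2 gives $\operatorname{Var}H_J(X)\le C\sum_i\mathbb EH_{J(e_i)}(X)^2$, and each $J(e_i)$ is traceless. Inductively, $\mathbb EH_J(X)^2\le C$ for $\ell=1,2$, and $\mathbb EH_J(X)^2\le Cn$ for $\ell=3,4$. Substituting in (9) proves parts 2 and 3. □

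We record two consequences. The tensor $\kappa_3-\kappa_3^\circ=\frac3{n+2}\operatorname{Sym}(I\otimes\kappa_3(I))$ has bounded norm by Lemma 8. So
$$|S_3-c_3\kappa_3|\le C,\qquad|S_3(e)|\le C|e|.\tag{10}$$
Write $\xi=\pi+\zeta$ with $\pi=\xi_1+\xi_3$. By (4) and Lemma 12,
$$\|\pi\|_2^2\le Cn^{-2},\qquad\|\zeta\|_2^2\le Cn^{-5/2}.\tag{11}$$
If $X$ is symmetric, all odd components vanish. Taking $L=6$ then gives
$$\pi=0,\qquad\|\xi\|_2^2\le Cn^{-3}.\tag{12}$$

## 6 Radial function estimation

Let $p_X$ be the density of $X$, and put
$$b(\theta)=\frac1{\varphi(z)}\int_{\theta^\perp}y\,p_X(r\theta+y)\,dy\in\theta^\perp.$$

**Lemma 13.** *For every $\epsilon>0$ there is $k$ such that the following holds. Let $n\ge k$, $\theta\in\Omega_k$, $w\perp\theta$ and $|w|\le1/k$. Write $\xi=\xi(\theta)$, $b=b(\theta)$ and $\theta'=(\theta+w)/|\theta+w|$. Then*
$$\Big|Q(\theta+w)-r-\xi-\langle b,w\rangle-\frac z2|w|^2\Big|\le\epsilon\,(|\xi|+|b|^2+|w|^2),\tag{13}$$
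$$|\xi(\theta')-\xi-\langle b,w\rangle|\le\epsilon|w|^2,\tag{14}$$
$$\Big|\rho(\theta)-r-\xi+\frac{|b|^2}{2z}\Big|\le\epsilon\,(|\xi|+|b|^2).\tag{15}$$

*Proof.* If the lemma fails, there is a sequence of counterexamples with $k\to\infty$. It therefore suffices to prove each estimate with $o(1)$ in place of $\epsilon$, along a subsequence of any sequence of data with $k\to\infty$. We suppress the index. Note that $r\to z$.

Take any unit vectors $u\perp\theta$, and let $Z=\langle X,\theta\rangle$ and $Y=\langle X,u\rangle$. Along a subsequence, $(Z,Y)$ converges to an isotropic log-concave pair. By Definition 10, all joint cumulants of the limit that have order at least three and involve the first coordinate vanish. The limit has exponential moments, so it is $(G,Y_\infty)$ with independent coordinates.

Let $m(t,s)=P(Z+sY>t)$. We claim that for any sequences $\tau,s\to0$,
$$m(r+\tau,s)=1-q+\varphi(z)\Big(\xi+s\langle b,u\rangle+\frac z2s^2-\tau\Big)+o(|\tau|+s^2).\tag{16}$$
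Let $p$ be the density of $(Z,Y)$ obtained by integrating $p_X$. Set
$$a^\pm(s)=\int_0^\infty y\,p(r\mp sy,\pm y)\,dy,\qquad a=a^+-a^-.$$
Fubini's theorem gives $m(r,s)-m(r,0)=\int_0^sa$ and $a(0)=\varphi(z)\langle b,u\rangle$.

By dominated convergence, the functions $a^\pm$ converge pointwise to smooth positive functions, whose difference is $\mathbb E\,Y_\infty\varphi(z-sY_\infty)$. At $s=0$ this difference has value $0$ and derivative $z\varphi(z)$. Since $u$ was arbitrary, we get in particular $b\to0$.

Eventually $p(r,0)>0$, so the functions $(a^\pm)^{-1/2}$ are convex by Theorem 3. When convex functions converge to a smooth function, their one-sided derivatives converge locally uniformly [Roc70, Theorem 24.5]. Hence
$$\int_0^sa=a(0)s+\big(z\varphi(z)/2+o(1)\big)s^2.$$
Finally, $Z+sY$ is log-concave and converges to $G$, so its density converges uniformly to $\varphi$. Thus $m(r+\tau,s)-m(r,s)=-(\varphi(z)+o(1))\tau$. This proves (16).

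Write $w=su$. Taking $\tau=Q(\theta+w)-r$, which tends to $0$, makes the left side of (16) equal to $1-q$. This gives first $|\tau|=O(|\xi|+|b|^2+s^2)$ and then (13). Taking $\tau=r\sqrt{1+s^2}-r$ gives (14).

For (15), positivity and homogeneity of $Q$ give
$$\rho(\theta)=\min_{w\perp\theta}Q(\theta+w).$$
Let $w=su$, $s\ge0$, be a minimizer. Since $Q(\theta+w)\le Q(\theta)\to z$, the numbers $s$ are bounded by (2). Suppose that $s\to s_\infty>0$ along a subsequence. Then $Q(\theta+w)\to Q_q(G+s_\infty Y_\infty)$. This limit exceeds $z$ by (6) and Lemma 6, because either $Y_\infty$ is symmetric or $z>z_*$. That is a contradiction, so $s\to0$.

We may therefore apply (13) at the minimizer, and completing the square gives the lower bound on $\rho$ in (15). The upper bound is (13) at $w=-b/z$. □

From now on fix $k_0\ge100$ that works in Lemma 13 for $\epsilon=z/1000$, and let $\Omega=\Omega_{k_0}$. We denote the spherical gradient by $\nabla_S$.

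**Lemma 14.** $\int_\Omega|b-\nabla_S\pi|^2\,d\sigma\le Cn\,(\|\zeta\|_2^2+n^{-3})$.

*Proof.* By Lemma 12 and (10), $\pi$ has bounded first and second derivatives along great circles. For $\theta\in\Omega$, (14) therefore gives
$$\zeta(\theta')-\zeta(\theta)=\langle b-\nabla_S\pi,w\rangle+O(|w|^2).$$
Choose $w$ uniformly on the sphere of radius $s=n^{-3/2}$ in $\theta^\perp$. Then
$$\frac{s^2}{n-1}\int_\Omega|b-\nabla_S\pi|^2\,d\sigma\le2\int\mathbb E_w(\zeta(\theta')-\zeta(\theta))^2\,d\sigma+Cs^4.$$
By Funk–Hecke, the integral on the right equals $2\sum_\ell(1-P_\ell(t))\|\zeta_\ell\|_2^2$, where $t=(1+s^2)^{-1/2}$. For $\ell<12$, Markov's inequality for polynomials gives $1-P_\ell(t)\le\ell^2(1-t)\le Cs^2$. The remaining terms sum to at most $Cn^{-6}=Cs^4$, by Lemma 12. □

We have $\int|\nabla_S\pi|^2\,d\sigma\le Cn\|\pi\|_2^2$. So (11) and (12) give
$$\int_\Omega|b|^2\,d\sigma\le C/n\ \text{ in general},\qquad\int_\Omega|b|^2\,d\sigma\le C/n^2\ \text{ for symmetric }X.\tag{17}$$

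Put $F=(\rho/r)^n$, so that $\operatorname{vol}K=\operatorname{vol}(rB_2^n)\int F\,d\sigma$. The next lemma shows that rare directions do not carry the volume.

**Lemma 15.** *There are $p=p(q)\in(1,2)$ and a set $N\subset\mathbb S^{n-1}$ with*
$$\int_NF^8\,d\sigma\le C,\qquad\int_{N^c}F^p\,d\sigma\le Ce^{-cn}.$$

*Proof.* By (8), (11) and (17), there is a compact $A\subset\Omega$ with $\sigma(A)\ge1/2$ on which $|\xi|+|b|^2\le C/n$. Let $d(u)$ be the geodesic distance from $u$ to $A$. Spherical isoperimetry gives, for $0<t\le\pi/2$,
$$\sigma\{d\ge t\}\le\sigma\{u_1\ge\sin t\}\le(\cos t)^{n-2}\le e^{-(n-2)t^2/2}.\tag{18}$$

Let $d_0=\arctan(1/k_0)$ and $N=\{d\le d_0\}$. For $u\in N$, apply (13) at a nearest point of $A$, with $|w|=\tan d(u)$ and $\epsilon=z/1000$. Using $\langle b,w\rangle\le\epsilon|w|^2+|b|^2/(4\epsilon)$, we get
$$Q(u)\le\cos d\,\Big(r+\frac Cn+\Big(\frac z2+2\epsilon\Big)\tan^2d\Big)\le r\exp\Big(\frac Cn+\frac{d^2}{100}\Big).\tag{19}$$
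The last step uses $d\le1/100$ and $r=z+o(1)$. Since $\rho\le Q$, we have $F\le Ce^{nd^2/100}$ on $N$. With (18), this proves the first bound.

If $d_0<d(u)<\pi/2$, let $u'$ be the point at distance $d_0$ from $A$ on a shortest arc from $A$ to $u$. Then
$$\rho(u)\le\frac{Q(u')}{\cos(d-d_0)}\le Q(u')\frac{\cos d_0}{\cos d}.$$
By (19), $F(u)\le Ce^{-cn}(\cos d)^{-n}$. Thus (18) gives, for all $y>0$,
$$\sigma(N^c\cap\{F>y\})\le(Ce^{-cn}/y)^{1-2/n}.$$
By (2), $F\le C_1^n$ for some constant $C_1>1$. Integrating against $py^{p-1}\,dy$ over $(0,C_1^n)$ yields
$$\int_{N^c}F^p\,d\sigma\le\frac{C}{p-1}\,e^{-cn}C_1^{n(p-1)}.$$
Choose $p$ with $(p-1)\log C_1\le c/2$. □

## 7 Volume and covariance of the log-concave floating body

**Theorem 16.** *Fix $q$. Let $X\in\mathbb R^n$ be admissible with covariance $\Sigma$, and let $\mathcal E=\Sigma^{1/2}B_2^n$. As $n\to\infty$, uniformly in $X$,*
$$\log\frac{\operatorname{vol}\Phi_qX}{\operatorname{vol}(z\mathcal E)}=\frac{z^2-3}{8}\gamma_4-\frac{(z^2-1)^2}{6z^2}\gamma_3+o(1)$$
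*and*
$$\Big\|\frac n{z^2}\Sigma^{-1/2}\operatorname{Cov}(\Phi_qX)\Sigma^{-1/2}-I\Big\|_{\rm op}=o(1).$$
*Moreover, the standardized one-dimensional marginals of the uniform distribution on $\Phi_qX$ converge to the standard Gaussian, uniformly over all directions.*

*Proof.* Take a sequence of isotropic admissible vectors with $n\to\infty$, and any sequence of unit vectors $e$. It suffices to prove the volume formula, and the other two claims in direction $e$, along a subsequence. By Lemma 12 we may assume that the bounded quantities
$$v_1=n|S_1|^2,\qquad v_3=6|S_3|^2/n,\qquad\lambda=\sqrt n\langle S_1,e\rangle$$
converge. We write $o_P(1)$ for a term that tends to zero in probability.

*The law of $F$.* Let $\theta=\hat g$, and define
$$V(g)=\sqrt n\langle S_1,g\rangle+n^{-1/2}\langle S_3,g^{\otimes3}\rangle.$$
Since $S_3$ is traceless, we have $\mathbb EV=0$, $\operatorname{Var}V=v_1+v_3$ and $\mathbb E|\nabla V|^2=v_1+3v_3$. Also $\nabla^2V=6S_3(g)/\sqrt n$, so (10) and Lemma 9 give $\mathbb E\|\nabla^2V\|_{\rm op}^4\le C/n$.

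By Theorem 4, $V$ converges in law to a centered Gaussian of variance $\lim(v_1+v_3)$; if this limit is zero, the convergence is immediate. By the Gaussian Poincaré inequality, $\operatorname{Var}|\nabla V|\to0$. Hence $|\nabla V|^2=v_1+3v_3+o_P(1)$.

Since $|g|/\sqrt n=1+o_P(1)$, we have
$$n\pi(\theta)=V+o_P(1),\qquad|\sqrt n\,\nabla_S\pi(\theta)-\nabla V|=o_P(1).$$
In the second relation we used that the radial part of $\sqrt n\,\nabla\pi$ is $\sqrt n(\xi_1+3\xi_3)=o_P(1)$. Now (8), (11) and Lemma 14 give
$$n\xi=V+o_P(1),\qquad n|b|^2=v_1+3v_3+o_P(1).$$
For every $\epsilon$, estimate (15) holds with probability tending to one. Therefore
$$\log F=\frac Vz-\frac{v_1+3v_3}{2z^2}+o_P(1).\tag{20}$$

*Volume.* By Lemma 15, $F$ is bounded in $L^p$, so we may take expectations in the limit:
$$\int F\,d\sigma=\exp\Big(\frac{v_1+v_3}{2z^2}-\frac{v_1+3v_3}{2z^2}\Big)+o(1)=e^{-v_3/z^2}+o(1).$$
By (10), $v_3=(z^2-1)^2\gamma_3/6+o(1)$. By Lemma 11, $n\log(r/z)=(z^2-3)\gamma_4/8+o(1)$. The volume formula follows.

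*Marginals.* Write $F(g)$ for $F(\hat g)$, and fix $t\in\mathbb R$. The law of $g+te$ has density $e^{t\langle g,e\rangle-t^2/2}$ with respect to that of $g$, and all moments of this density are independent of $n$. So (20) also holds at $g+te$. By Hölder's inequality, $F(g+te)$ is uniformly integrable.

The matrix $S_3(e)$ is traceless and has bounded norm, so $V(g+te)=V(g)+t\lambda+o_P(1)$. Hence $F(g+te)-e^{t\lambda/z}F(g)\to0$ in $L^1$, which gives
$$\frac{\mathbb E\,F(g)e^{t\langle g,e\rangle}}{\mathbb EF(g)}=e^{t\lambda/z+t^2/2}+o(1).$$
Under the measure with density $F/\mathbb EF$, the variable $\langle g,e\rangle$ therefore converges to $N(\lim\lambda/z,1)$.

Under the same measure, $U=R^{1/n}\rho(\hat g)\hat g$ is uniform in $K$, where $R$ is independent and uniform in $[0,1]$. By uniform integrability we still have $\rho\to z$ and $|g|/\sqrt n\to1$ in probability. Thus $\sqrt n\langle U,e\rangle$ converges to $N(\lim\lambda,z^2)$. These variables are log-concave, so their means and variances converge as well. □

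For example, let $X$ be uniform in a convex body of volume one and isotropic constant $L$. For $q>q_*$ the theorem gives $\operatorname{vol}\Phi_qX\asymp(zL)^n\operatorname{vol}B_2^n$, with constants independent of the dimension and of the body.

The level $q_*$ cannot be lowered.

**Theorem 17.** *Let $1/2<q<q_*$, and let $X=(Y_0,G_2,\dots,G_n)$ have independent coordinates, with the $G_i$ standard Gaussian. Then $\operatorname{vol}\Phi_qX\le Ce^{-cn}\operatorname{vol}(zB_2^n)$. For large $n$, either $\Phi_qX$ has empty interior, or the smallest eigenvalue of its covariance matrix is at most $(1-c)z^2/n$.*

*Proof.* Let $h(s)=Q_q(G+sY_0)$ for $s\in\mathbb R$. Then $h(0)=z$, and the implicit function theorem gives $h'(0)=\mathbb EY_0=0$. Since $z<z_*$, (6) provides $s>0$ with $h(s)<z$.

Every point $(y,x)\in\Phi_qX\subset\mathbb R\times\mathbb R^{n-1}$ satisfies $|x|+sy\le h(s)$ and $|x|-\delta y\le h(-\delta)$ for all $\delta>0$. Eliminating $y$ gives
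$$|x|\le\frac{\delta h(s)+sh(-\delta)}{s+\delta}=z-\frac{z-h(s)}s\,\delta+o(\delta).$$
Fix a small $\delta$. Then $\Phi_qX\subset[-C,C]\times z'B_2^{n-1}$, with $0<z'<z$ independent of $n$. This gives the volume bound. It also shows that the variances of the last $n-1$ coordinates sum to at most $z'^2$. □

## 8 The floating body of a symmetric distribution

**Theorem 18.** *Let $q\in(1/2,1)$ and $n\ge n_0(q)$. Let $X\in\mathbb R^n$ be centrally symmetric and log-concave, with invertible covariance $\Sigma$. Put $\mathcal E=\Sigma^{1/2}B_2^n$ and $r_0=z+(z^3-3z)\gamma_4/(8n)$. Then*
$$\frac{\operatorname{vol}(\Phi_qX\,\triangle\,r_0\mathcal E)}{\operatorname{vol}\Phi_qX}\le\frac C{\sqrt n}$$
*and, in the Hilbert–Schmidt norm,*
$$\Big|\frac n{z^2}\Sigma^{-1/2}\operatorname{Cov}(\Phi_qX)\Sigma^{-1/2}-I\Big|\le\frac C{\sqrt n}.$$

*Proof.* Let $\Gamma=\{\theta\in\Omega:n(|\xi|+|b|^2)\le1\}$. By (8), (12) and (17), $\sigma(\Gamma^c)\le C/n$. On $\Gamma$, (15) gives $|F-1|\le Cn(|\xi|+|b|^2)$. Hence
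$$\int_\Gamma(F-1)^2\,d\sigma\le Cn^2\|\xi\|_2^2+Cn\int_\Omega|b|^2\,d\sigma\le C/n.$$

Let $h$ be any function with $\|h\|_8\le C$ and $|h|\le n$. Apply Cauchy–Schwarz on $\Gamma$. On $\Gamma^c$, use $|F-1|\le F+1$, Hölder's inequality and Lemma 15. This gives
$$\int|F-1||h|\,d\sigma\le Cn^{-1/2}+C\sigma(\Gamma^c)^{3/4}+Cne^{-cn}\le Cn^{-1/2}.\tag{21}$$
For $h=1$, the left side is $\operatorname{vol}(K\triangle rB_2^n)/\operatorname{vol}(rB_2^n)$. Lemma 11 gives $(r_0/r)^n=1+O(n^{-1/2})$, and the first claim follows.

For the second claim, put $F_2=(\rho/r)^{n+2}$. In polar coordinates,
$$\operatorname{Cov}(K)=\frac{nr^2}{n+2}\cdot\frac{\int F_2\,\theta\theta^T\,d\sigma}{\int F\,d\sigma}.$$
By (2), $|F_2-F|\le CF\min\{1,|\log F|/n\}$. Lemma 15 then gives $\int|F_2-F||h|\,d\sigma\le C/n$ for $h$ as above. In particular $\operatorname{tr}\operatorname{Cov}(K)=z^2+O(1/n)$, so the scalar part of $nz^{-2}\operatorname{Cov}(K)-I$ has norm $O(n^{-1/2})$.

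For a symmetric traceless $B$ with $|B|=1$, take $h(\theta)=n\langle B\theta,\theta\rangle$. This function has mean zero and satisfies the assumptions of (21). So
$$n|\langle\operatorname{Cov}(K),B\rangle|\le C\int|F_2-1||h|\,d\sigma\le Cn^{-1/2},$$
which bounds the traceless part. □

**Proposition 19.** *Let $X$ be uniform in $[-\sqrt3,\sqrt3]^n$, and suppose $z\ne\sqrt3$. For large $n$ and every $t>0$,*
$$\operatorname{vol}(\Phi_qX\,\triangle\,tB_2^n)\ge cn^{-1/2}\operatorname{vol}\Phi_qX.$$

*Proof.* Here
$$\kappa_4^\circ=-\frac65\Big(\sum_ie_i^{\otimes4}-\frac3{n+2}\operatorname{Sym}(I\otimes I)\Big),$$
so $|\kappa_4^\circ|\ge c\sqrt n$. Lemma 12 and (4) give $\|\xi_4\|_2\ge cn^{-3/2}$. By (12), (17), and (15) with arbitrarily small $\epsilon$,
$$\sqrt n\,(F-1)=n^{3/2}\xi/z+o_P(1).$$

Suppose the claim fails along a sequence. Then $F$ is within $o(n^{-1/2})$ of a constant in $L^1$. So $n^{3/2}\xi-a_n\to0$ in probability for some constants $a_n$. By (12), the $a_n$ are bounded and this difference is bounded in $L^2$. It therefore tends to zero in $L^{4/3}$. Pair it with $\xi_4/\|\xi_4\|_2$, which is bounded in $L^4$. We get $n^{3/2}\|\xi_4\|_2\to0$, a contradiction. □
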